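\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\dom}{\texttt{Dom}}
\newcommand{\parts}{\texttt{Parts}}
\newcommand{\dep}[1]{{=}(#1)}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{propo}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Transitions by Substitution\\
\large A Short Proof of the Representation Theorems for Transition Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galliani proved that Dependence Logic and Transition Logic can be represented in each other. His translation into Dependence Logic quantifies over intermediate sets of states, and relies on the Kontinen--V\"a\"an\"anen theorem to remove these second-order quantifiers.

We give an elementary proof, for the same models and under the same convention that first-order models have at least two elements. Once finitely many choices are fixed, the intermediate sets can be taken to be first-order definable, and concatenation becomes substitution. The only fact about Team Semantics that we use is the flatness of first-order formulas, and the resulting translation needs no dependence atoms other than constancy atoms.
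\end{abstract}

\section{Introduction}
\subsection{Dependence Logic}
Dependence Logic \cite{vaananen07} has as its formulas the expressions built by $\vee$, $\wedge$, $\exists$ and $\forall$ from first-order literals and \emph{dependence atoms} $\dep{t_1,\ldots,t_n}$. They are evaluated on \emph{teams}, that is, on sets of assignments with a common finite domain, which must contain the free variables of the formula. We write $X(x)$ for $\{s(x):s\in X\}$. As in \cite{galliani14}, first-order models have at least two elements.

\begin{defin}[Team Semantics]
\label{def:ts}
The relation $M\models_X\phi$ is determined by the following rules:
\begin{description}
\item[Literals:] a literal holds in $X$ iff it holds under every $s\in X$;
\item[Dependence:] $\dep{t_1,\ldots,t_n}$ holds in $X$ iff assignments of $X$ that agree on $t_1,\ldots,t_{n-1}$ agree on $t_n$;
\item[Connectives:] $\phi\wedge\psi$ holds in $X$ iff both conjuncts do, and $\phi\vee\psi$ iff $X$ is the union of a team satisfying $\phi$ and a team satisfying $\psi$;
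\item[Quantifiers:] $\exists v\phi$ holds in $X$ iff $\phi$ holds in $X[F/v]=\{s[F(s)/v]:s\in X\}$ for some $F:X\to\dom(M)$, and $\forall v\phi$ iff $\phi$ holds in $X[M/v]=\{s[m/v]:s\in X,\ m\in\dom(M)\}$.
\end{description}
\end{defin}

We import one fact, which follows from these rules by a direct induction.

\begin{propo}[Flatness \cite{vaananen07}]
A formula without dependence atoms holds in $X$ if and only if it holds, in Tarski's sense, under every $s\in X$.
\end{propo}

Abbreviate $\exists c(\dep{c}\wedge\phi)$ by $\exists^1c\,\phi$. The \emph{constancy atom} $\dep{c}$ forces a single value of $c$ to serve for the whole team. So for every first-order $\alpha(\vec c,x)$ in negation normal form, flatness gives
\begin{equation}
\label{eq:flat}
M\models_X\exists^1\vec c\,\alpha\iff X(x)\subseteq\{m:M\models\alpha(\vec a,m)\}\text{ for some }\vec a.
\end{equation}

\subsection{Representation Theorems}
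Van Benthem \cite{vanbenthem03} related First-Order Logic to Parikh's logic of games \cite{parikh85} by representations in both directions. The central result of Galliani's paper \cite{galliani14} (Theorems 2.11 and 2.14 of the arXiv version) does the same for Dependence Logic and \emph{Transition Logic}, which describes what a single agent can achieve under uncertainty.

The passage from Dependence Logic to Transition Logic is a comparison of definitions, and our argument for it is essentially Galliani's. The work lies in the converse, for which the only earlier proof known to us is his. It translates concatenations and diamonds by second-order quantifiers and verifies the translation by an induction whose cases extend and split teams. To obtain genuine formulas of Dependence Logic, it then needs both the translation of that logic into $\Sigma^1_1$ \cite{vaananen07} and the converse theorem of Kontinen and V\"a\"an\"anen \cite{kontinenv09}.

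We use neither theorem, and our induction involves no teams. Fix a move for each occurrence of an atomic symbol, and a side for each disjunction. There is then a largest set of states from which these choices lead into a given target. It is computed by unions, intersections and compositions, so it is first-order definable with the choices as parameters (Lemma \ref{lem:pre}). One application of (\ref{eq:flat}) finishes the proof. Section \ref{sect:so}, on which nothing else depends, shows that our formulas are equivalent to Galliani's, so that his statement is also recovered to the letter.

The ingredients have well-known precedents. Computing backwards from a target is Dijkstra's method of weakest preconditions \cite{dijkstra75}, and the treatment of games as monotone operators is standard in game logic \cite{parikh85,pauly00}. Replacing a second-order quantifier by substitution into positive occurrences is the idea of Ackermann's lemma \cite{ackermann35}. Moving all choices in front of a flat formula underlies the normal forms of modal team logics \cite{sevenster09,lohmann13,hella14}, the resolutions of inquisitive logic (see \cite{ciardelli20}) and Galliani's normal form for constancy logic \cite[Section 3.2]{galliani12}. Our contribution is the observation that together they handle all of Transition Logic, inside the model that Galliani constructed.

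\section{Transition Logic}
\subsection{Syntax and Semantics}
The definitions of this subsection are those of \cite{galliani14}, in a condensed notation.

\begin{defin}[Transition Model]
A \emph{transition model} $T$ consists of a nonempty set $S$ of states, a nonempty downwards closed family $V(p)\subseteq\parts(S)$ for each atomic proposition $p$, and a relation $\theta_t\subseteq\parts(S)\times\parts(S)$ for each atomic transition $t$, subject to:
\begin{description}
\item[Closure:] if $(A,B)\in\theta_t$, $A'\subseteq A$ and $B\subseteq B'\subseteq S$, then $(A',B')\in\theta_t$;
\item[Non-creation:] $(\emptyset,B)\in\theta_t$ for every $B\subseteq S$;
\item[Non-triviality:] $(A,\emptyset)\in\theta_t$ only if $A=\emptyset$.
\end{description}
\end{defin}

\begin{defin}[Transition Logic]
\emph{Terms} and \emph{formulas}, jointly called \emph{expressions}, are generated by
\[
\tau::=t\mid\phi?\mid\tau\otimes\tau\mid\tau\cap\tau\mid\tau;\tau
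\qquad
\phi::=\top\mid p\mid\phi\vee\phi\mid\phi\wedge\phi\mid\langle\tau\rangle\phi.
\]
For an expression $e$ and $A,B\subseteq S$, the relation $e:A\to B$ is defined by
\[
\begin{array}{ll}
\text{expression}&\text{condition}\\ \hline
\top&\text{always}\\
p&A\in V(p)\\
t&(A,B)\in\theta_t\\
\phi?&\phi:A\to B\text{ and }A\subseteq B\\
e\cap f,\ e\wedge f&e:A\to B\text{ and }f:A\to B\\
e\otimes f&A=A'\cup A''\text{ with }e:A'\to B\text{ and }f:A''\to B\\
e\vee f&e:A\to B\text{ or }f:A\to B\\
e;f,\ \langle e\rangle f&e:A\to C\text{ and }f:C\to B\text{ for some }C\subseteq S.
\end{array}
\]
For a term this relation is written $T\models_{A\to B}\tau$. For a formula it does not depend on $B$, and is written $T\models_A\phi$.
\end{defin}

\begin{defin}[$T^{DL}$]
Enumerate $\theta_t=\{(A_i,B_i):i\in I_t\}$ and $V(p)=\{A_j:j\in J_p\}$. The domain $D$ of the first-order model $T^{DL}$ is the disjoint union of $S$ and all the index sets,\footnote{The convention $|D|\geq2$ holds automatically if the language has at least one atomic proposition or transition.} and its relations are
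\[
R_t=\{(i,m,n):i\in I_t,\ m\in A_i,\ n\in B_i\},\quad
V_p=\{(j,m):j\in J_p,\ m\in A_j\}.
\]
\end{defin}

\subsection{Preconditions}
\begin{defin}[$e^*$]
Let $P$ be a new unary relation symbol. To each expression $e$ we assign a first-order formula $e^*(x)$, whose free variables other than $x$ are called \emph{parameters}:
\begin{align*}
\top^*&:=(x=x),\\
p^*&:=V_p(c,x),\\
t^*&:=(\exists y\,R_t(c,x,y))\wedge\forall y(\lnot R_t(c,x,y)\vee Py),\\
(\phi?)^*&:=\phi^*\wedge Px,\\
(e\cap f)^*,\ (e\wedge f)^*&:=e^*\wedge f^*,\\
(e\otimes f)^*&:=e^*\vee f^*,\\
(e\vee f)^*&:=(c=d\wedge e^*)\vee(c\neq d\wedge f^*),\\
(e;f)^*,\ (\langle e\rangle f)^*&:=e^*\text{ with each atom }Pz\text{ replaced by }f^*(z).
\end{align*}
Here $c$ and $d$ are new parameters, the parameters of $e^*$ and $f^*$ are first made disjoint, and bound variables are renamed to avoid capture. In the last clause all copies of $f^*$ share the same parameters.
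\end{defin}

The symbol $P$ occurs only positively, so $e^*$ is in negation normal form. If $e$ is a formula, $P$ does not occur in $e^*$ at all.

For a tuple $a$ of values in $D$ for the parameters and for $B\subseteq D$, let $e_a(B)\subseteq D$ be the set defined by $e^*(x)$ in $T^{DL}$ when $P$ denotes $B$. By positivity, $e_a(B)$ is monotone in $B$.

\begin{lemma}[Preconditions]
\label{lem:pre}
For every expression $e$, every $A\subseteq S$ and every $B\subseteq D$,
\[
e:A\to B\cap S\iff A\subseteq e_a(B)\text{ for some }a.
\]
\end{lemma}
\begin{proof}
We use induction on $e$. In the binary cases the values $a$ and $b$ of the parameters of $e^*$ and $f^*$ can be chosen independently.
\begin{enumerate}
\item \emph{Atoms.} The formula $\top^*$ defines $D$. The set $p_j(B)$ is $A_j$ if $j\in J_p$ and is empty otherwise, and $V(p)$ is nonempty and downwards closed. This settles $\top$ and $p$.

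By non-triviality, $t_i(B)$ is $A_i$ if $i\in I_t$ and $B_i\subseteq B$, and is empty otherwise. So $A\subseteq t_i(B)$ implies $(A,B\cap S)\in\theta_t$, by closure or by non-creation. For the converse, let $i$ be an index of the pair $(A,B\cap S)$.

\item \emph{Tests, $\cap$ and $\wedge$.} The sets defined are $\phi_a(B)\cap B$ and $e_a(B)\cap f_b(B)$, and $A$ lies in an intersection iff it lies in both sets.

\item \emph{Tensor.} The set defined is $e_a(B)\cup f_b(B)$, and $A$ lies in it iff $A$ is the union of a subset of $e_a(B)$ and a subset of $f_b(B)$.

\item \emph{Disjunction.} Since $|D|\geq2$, the sets defined as the parameters vary are exactly the sets $e_a(B)$ and the sets $f_b(B)$.

\item \emph{Concatenation and diamond.} The set defined is $e_a(f_b(B))$. If $e:A\to C$ and $f:C\to B\cap S$, then $A\subseteq e_a(C)$ and $C\subseteq f_b(B)$ for some $a$ and $b$, so $A\subseteq e_a(f_b(B))$ by monotonicity. Conversely, if $A\subseteq e_a(f_b(B))$, put $C=f_b(B)\cap S$. The induction hypothesis gives $e:A\to C$ and $f:C\to B\cap S$.
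\end{enumerate}
\end{proof}

In particular, $e:A\to B$ is preserved when $A$ shrinks or when $B$ grows within $S$, because this is true of the right-hand side of the lemma.

\subsection{The Two Representations}
We begin with the direction from Dependence Logic to Transition Logic.

\begin{defin}[$M^{TL}$ and $\phi^{TL}$]
Let $M$ be a first-order model. The set $S$ of states of $M^{TL}$ consists of the assignments over $M$.\footnote{The arXiv text of \cite{galliani14} has ``teams'' here, and $\wedge$ for $\cap$ below. Its proof treats teams as sets of states and conjunction as $\cap$, and we follow the proof.} Its atomic propositions are the literals and dependence atoms $\alpha$, with $V(\alpha)=\{X:M\models_X\alpha\}$. Its atomic transitions are the symbols $\exists v$ and $\forall v$, with
\begin{align*}
\theta_{\exists v}&=\{(A,B):A[F/v]\subseteq B\text{ for some }F\},\\
\theta_{\forall v}&=\{(A,B):A[M/v]\subseteq B\}.
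\end{align*}
The term $\phi^{TL}$ arises from a Dependence Logic formula $\phi$ by replacing each such $\alpha$ with $\alpha?$, $\vee$ with $\otimes$, $\wedge$ with $\cap$, $\exists v\,\psi$ with $\exists v;\psi^{TL}$ and $\forall v\,\psi$ with $\forall v;\psi^{TL}$.
\end{defin}

The requirements on a transition model are immediate from this definition.

\begin{theo}[From Dependence Logic to Transition Logic]
\label{theo:one}
For every model $M$, Dependence Logic formula $\phi$ and team $X$ whose domain contains the free variables of $\phi$, these conditions are equivalent:
\begin{enumerate}
\item $M\models_X\phi$;
\item $M^{TL}\models_{X\to Y}\phi^{TL}$ for some $Y\subseteq S$;
\item $M^{TL}\models_X\langle\phi^{TL}\rangle\top$;
\item $M^{TL}\models_{X\to S}\phi^{TL}$.
\end{enumerate}
\end{theo}
\begin{proof}
Conditions 2 and 3 agree by definition, and 2 and 4 agree because targets may be enlarged. It remains to see that condition 4 obeys the rules of Definition \ref{def:ts}. For literals, dependence atoms, $\vee$ and $\wedge$, these are the rules for tests, $\otimes$ and $\cap$ with target $S$. For a quantifier, condition 4 asks that $\psi^{TL}:C\to S$ for some $C$ containing some $X[F/v]$, or containing $X[M/v]$, and $C$ may be shrunk to that team.
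\end{proof}

For the other direction, define the Dependence Logic formula
\[
e^\circ_x:=\exists^1\vec c\;e^*(x),
\]
where $\vec c$ lists the parameters of $e^*$. It is computed from $e$ and $x$ alone, and all its dependence atoms are constancy atoms.

\begin{theo}[From Transition Logic to Dependence Logic]
\label{theo:two}
Let $T$ be a transition model with set of states $S$ and with $|D|\geq2$. Let $P\subseteq S$, and let $X$ be a team over $T^{DL}$ with $X(x)\subseteq S$. Then, for every formula $\phi$ and every term $\tau$,
\begin{align*}
T^{DL}\models_X\phi^\circ_x&\iff T\models_{X(x)}\phi,\\
T^{DL}\models_X\tau^\circ_x(P)&\iff T\models_{X(x)\to P}\tau.
\end{align*}
\end{theo}
\begin{proof}
By (\ref{eq:flat}), $e^\circ_x$ holds in $X$ iff $X(x)\subseteq e_a(P)$ for some $a$. By Lemma \ref{lem:pre}, this means that $e:X(x)\to P$.
\end{proof}

\section{The Second-Order Translation}
\label{sect:so}
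Both representations are now established. We compare $e^\circ_x$ with the particular formula used in \cite{galliani14}.

\begin{defin}[$e^{DL}_x$, \cite{galliani14}]
For $\top$, $p$ and $t$, the formula $e^{DL}_x$ is $e^\circ_x$. A test $\phi?$ becomes $\phi^{DL}_x\wedge Px$. The connectives $\cap$ and $\wedge$ become $\wedge$, and $\otimes$ becomes $\vee$. The formula $e\vee f$ becomes
\[
\exists c\exists d\big(\dep{c}\wedge\dep{d}\wedge((c=d\wedge e^{DL}_x)\vee(c\neq d\wedge f^{DL}_x))\big),
\]
and $e;f$ and $\langle e\rangle f$ become
\[
\exists Q\big(e^{DL}_x(Q)\wedge\forall y(\lnot Qy\vee f^{DL}_y(P))\big),
\]
with $c,d,y,Q$ new. A team satisfies $\exists Q\chi$ iff it satisfies $\chi$ for some interpretation of $Q$.
\end{defin}

In \cite{galliani14}, $\exists Q\chi$ abbreviates a formula of Dependence Logic with this meaning, supplied by \cite{kontinenv09}. The next proposition shows that $e^\circ_x$ is an explicit way of writing out $e^{DL}_x$.

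\begin{propo}
The formulas $e^{DL}_x$ and $e^\circ_x$ are equivalent in every model $N$ of their signature with at least two elements. Hence Theorem \ref{theo:two} also holds with $\phi^{DL}_x$ and $\tau^{DL}_x(P)$ on the left.
\end{propo}
\begin{proof}
Compute the sets $e_a(P)$ in $N$. By (\ref{eq:flat}), we must show that $e^{DL}_x(P)$ holds in $X$ iff $X(x)\subseteq e_a(P)$ for some $a$. Both sides are true for $X=\emptyset$, so let $X\neq\emptyset$ and use induction on $e$. For atoms the claim is (\ref{eq:flat}).

Steps 2--4 of Lemma \ref{lem:pre} apply with $A=X(x)$. In step 3, splittings of $X$ project to splittings of $X(x)$, and these lift back by taking preimages. In step 4, constant values of $c$ and $d$ send the whole team to one disjunct and the empty team to the other.

In the last clause, the assignments of $X[N/y]$ that fail $\lnot Qy$ give $y$ exactly the values in $Q$. By the induction hypothesis, the clause therefore says that $X(x)\subseteq e_a(Q)$ and $Q\subseteq f_b(P)$ for some $Q$, $a$ and $b$. By monotonicity, this amounts to $X(x)\subseteq e_a(f_b(P))$ for some $a$ and $b$.
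\end{proof}

\section{Further Work}
Substitution duplicates subformulas. The translation of a concatenation of $n$ copies of $t\otimes t$ contains $2^n$ occurrences of $P$, whereas its abbreviated second-order form has linear length. The number of parameters does remain linear, and for questions of complexity one would want a version of the translation that shares repeated subformulas.

Our argument also depends on an expression involving only finitely many choices. It therefore does not cover the iteration operator, which \cite{galliani14} mentions but leaves out of Transition Logic. It would be interesting to know what should replace the constancy prefix in that case.

\end{document}
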